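# Data distribution tailoring with unknown overlap: the price of ignorance is Q / log Q

Claude

*Autonomous unpublished manuscript*

**Abstract** Data sets are often assembled from sources that hold many of the same records. In the data distribution tailoring (DT) problem, a collector pays for random draws from $n$ sources until it has $Q_j$ distinct tuples from each group $j$. Existing near-optimality guarantees for unknown sources require duplicates to be negligible or sources to be disjoint. We determine, up to a constant factor, the price of knowing nothing about sources that overlap arbitrarily. Let $q=\min_j Q_j$. We give an efficient policy whose expected cost is at most what an optimal, fully informed policy pays for counts larger by a factor $1+O(1/\log q)$. The constant is absolute, and there may be up to $q^{1/10}$ sources. We also prove that no policy achieves $1+o(1/\log q)$, even with one group, unit costs and uniform sampling. The same methods show that the minimax regret of discovering distinct items in $T$ queries is $\Theta(T/\log T)$, whereas disjoint sources admit square-root regret.

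## 1 Introduction

A data scientist who needs many records from each of several groups rarely finds them all in one place. Nargesian et al. [2] and Chang et al. [1] formalized the task of obtaining them from several sources as data distribution tailoring. Chang et al. distinguish four variants, according to whether the sources are known and whether duplicates matter. Their learning guarantee treats duplicates as negligible, and they leave overlapping sources to future work.

We study the hardest combination: sources that are finite, overlapping and unknown. It arises when vendors resell common records or crawlers index the same pages. Overlap changes the problem because a tuple that is new today may be one that a later, unavoidable query would have returned anyway.

**Example 1** Let $X,Y,Z$ be disjoint sets of $N$ records from one group. One vendor samples from $X$ at price 2. Two others sample from $X\cup Y$ and $X\cup Z$ at price 3. We need $7N/4$ distinct records.

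With one group, the duplicate-aware rules of [1] choose the source with the best chance of a new record per unit cost. Given exact probabilities, they buy half of $X$ from the first vendor and then alternate between the other two. To leading order, this costs $(2\ln 2+12\ln(1/z))N\approx 8.57N$, where $z^2/2+2z=5/4$. Ignoring the first vendor costs $12N\ln2\approx 8.32N$.

Thus even perfect knowledge of current yields does not make the greedy choice near-optimal. A collector must anticipate duplicates that it has not yet seen. We ask whether it can do so, and at what cost.

**Summary of Results** The collector can approach the informed optimum, and the best possible rate is logarithmic (Table 1). Our contributions are as follows.

- We show that a convex program approximates the optimal adaptive cost when the sources are known. (§ 3)
- We give a policy, PilotColl, that is not told the sizes, compositions or overlaps of the sources. It pays no more than the informed optimum for $O(Q_j/\log q)$ extra tuples per group. Its main tool is a *concave* approximation of expected coverage that can be estimated *without bias* from a sample smaller by a logarithmic factor. (§ 4)
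- We prove a matching lower bound. In particular, regret $O(Q^{1-\delta})$ is impossible for every $\delta>0$. (§ 5)
- We determine the minimax regret of the optimal discovery problem of Bubeck et al. [3] without their disjointness assumption. (§ 7)

The results are asymptotic, and we have not optimized constants.

**Table 1** Guarantees after $T$ queries

| Sources | Method | Guarantee |
|---|---|---|
| Unknown, no duplicates | EpsilonGreedy [1] | $\tilde O(T^{2/3})$ regret in a surrogate reward |
| Unknown, disjoint | Good-UCB [3] | $\tilde O(\sqrt{nT})$ regret |
| Known, overlapping | Adaptive greedy [4] | $1-1/e$ of the optimal yield |
| Unknown, overlapping | PilotColl | $O(T/\log T)$ regret |
| Unknown, overlapping | Any policy | $\Omega(T/\log T)$ regret |

## 2 Problem definition

We use the model of [1] without its disjointness assumptions.

### 2.1 Data sources

Source $i\in[n]$ is a probability distribution $p_i$ on a finite universe of tuples. A query returns an independent draw from $p_i$. A source is *uniform* if $p_i$ is uniform on a set $D_i$, as in [1]. Supports may intersect in any way.

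### 2.2 Groups

The groups $G_1,\dots,G_m$ are subsets of the universe. A query reveals the identity of the tuple and the groups that contain it.

### 2.3 Cost and query model

A query to source $i$ costs $C_i>0$. The user specifies positive integer counts $Q=(Q_1,\dots,Q_m)$. Let $O$ be the set of distinct tuples collected so far. Group $j$ is *open* while $|O\cap G_j|<Q_j$.

### 2.4 Summary

**Definition 1** (DT with overlap) A policy queries sources adaptively, possibly at random, until no group is open. An *informed* policy knows the whole instance. A *blind* policy knows only the costs and counts. We write $F(Q)$ for the least expected cost of an informed policy, with $F(Q)=\infty$ if the counts cannot be met.

Throughout, $q=\min_jQ_j$ exceeds a sufficiently large absolute constant, and

$$n\le q^{1/10},\qquad \ln m\le q^{1/10}. \tag{1}$$

We measure the price of ignorance by the least $\varepsilon$ such that some blind policy always collects $Q$ at expected cost at most $F(\lceil(1+\varepsilon)Q\rceil)$.

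A direct comparison with $F(Q)$ needs a further condition. Suppose a nearly free source holds all but one of the required tuples, and the last tuple is in one of $n-1$ expensive sources. Then every blind policy loses a factor $\Omega(n)$, however large $q$ is. Corollary 1 gives the direct comparison when $F$ has no such jump.

## 3 Known distribution model

In this section, we relate $F$ to a convex program that serves as the benchmark in all later proofs.

### 3.1 Convex relaxation

Place the successive draws of each source at the points of an independent unit-rate Poisson process, called its *stream*. A *plan* $x\in\mathbb R_+^n$ reads stream $i$ up to time $x_i$, at expected cost $C\cdot x$. A policy can generate the arrival times itself.

Under plan $x$, tuple $s$ appears a Poisson number of times with mean $\lambda_s(x)=\sum_i x_ip_i(s)$, independently of other tuples. The expected coverage of group $j$ is

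$$f_j(x)=\sum_{s\in G_j}\bigl(1-e^{-\lambda_s(x)}\bigr).$$

This function is nondecreasing and concave, and $f_j(x)\le\|x\|_1$. Define

$$V(B)=\min\{C\cdot x:\ x\ge0,\ f_j(x)\ge B_j\text{ for all }j\},$$

with $V(B)=\infty$ if no plan is feasible. The function $V$ is nondecreasing and convex, with $V(0)=0$. Hence $V(cB)\ge cV(B)$ for $c\ge1$.

### 3.2 Analysis of the relaxation

**Theorem 1** *Under (1),*

$$V\bigl((1-2q^{-1/3})Q\bigr)\le F(Q)\le(1+1/q)\,V\bigl((1+q^{-1/3})Q\bigr).$$

The proof needs concentration for all plans at once. Let $Z_{j,k}(u)$ be the number of tuples of $G_j$ that appear at least $k$ times under plan $u$. Let $\bar Z_{j,k}(u)$ be its mean, so that $\bar Z_{j,1}=f_j$.

**Definition 2** The *clean event* is that

$$|Z_{j,k}(u)-\bar Z_{j,k}(u)|\le Q_j^{2/3}$$

for all $j$, all $1\le k\le\ln q$, and all plans $u$ with $f_j(u)\le2Q_j$.

On the clean event, every plan $u$ satisfies

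$$f_j(u)\ge Q_j+Q_j^{2/3}\ \Longrightarrow\ Z_{j,1}(u)\ge Q_j\ \Longrightarrow\ f_j(u)\ge Q_j-Q_j^{2/3}. \tag{2}$$

For the first implication, scale $u$ down until equality holds and use monotonicity. The second is immediate.

**Lemma 1** *The clean event fails with probability at most $\exp(-q^{1/4})$.*

*Proof* Fix $j$ and $k$, and define

$$\chi_i(a)=\sum_{s\in G_j}\mathbb E\min\{k,\operatorname{Poi}(ap_i(s))\}.$$

This function is continuous and nondecreasing. If $f_j(u)\le 2Q_j$, then $\chi_i(u_i)\le kf_j(u)\le2kQ_j$.

On axis $i$, take as grid points $\infty$ and the first times at which $\chi_i$ reaches $0,1,\dots,2kQ_j+1$. Every relevant $u$ lies between grid vectors $u^-\le u\le u^+$ with $\chi_i(u_i^+)-\chi_i(u_i^-)\le1$ for all $i$. If a tuple is counted by $Z_{j,k}(u^+)$ but not by $Z_{j,k}(u^-)$, then one of its truncated per-source counts has increased. Therefore

$$\bar Z_{j,k}(u^+)-\bar Z_{j,k}(u^-)\le n\le Q_j^{2/3}/2,$$

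and both means are at most $3Q_j$.

At a fixed grid vector, $Z_{j,k}$ is a sum of independent indicators. If its mean is at most $3Q_j$, Bernstein's inequality bounds the probability of a deviation above $Q_j^{2/3}/2$ by $2\exp(-Q_j^{1/3}/26)$. When no such deviation occurs, monotonicity gives the required bound at every $u$. There are at most $(2kQ_j+3)^n$ grid vectors. A union bound over them and over $j,k$, using (1), finishes the proof. □

**Lemma 2** *Suppose a policy meets the counts at finite expected cost, and let $x_i$ be its expected number of queries to source $i$. Then $f_j(x)\ge(1-2q^{-1/3})Q_j$ for all $j$.*

*Proof* Attach arrival times to the draws independently of the run of the policy. Let $X_i$ be the time of the last draw that it takes from source $i$, or 0 if there is none. Then $\mathbb EX=x$ and $Z_{j,1}(X)\ge Q_j$. By Jensen's inequality, (2) and Lemma 1,

$$f_j(x)\ge\mathbb Ef_j(X)\ge\bigl(1-e^{-q^{1/4}}\bigr)\bigl(1-q^{-1/3}\bigr)Q_j.\qquad\square$$

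*Proof of Theorem 1* Lemma 2 gives the lower bound. For the upper bound, assume that $V'=V((1+q^{-1/3})Q)$ is finite, so that $F(Q)$ is finite too. Read a plan attaining $V'$. By (2), it meets the counts on the clean event. If it fails, run an optimal policy afresh. This gives $F(Q)\le V'+e^{-q^{1/4}}F(Q)$, which implies the claim. □

## 4 Unknown distribution model

A blind policy can evaluate a plan $x$ by reading a *pilot* $x/t$ and extrapolating. Estimators of unseen species permit $t$ of order $\log q$ [6–8]. However, a pilot that supports the evaluation of every plan of cost $V$ has cost $nV/t$. This is too expensive once $n$ reaches $\log q$.

We instead keep a pilot for one plan and improve that plan by small steps. This requires accurate derivatives in the directions of sources that have barely been sampled. A bound on the bias of a function value does not provide them. We therefore build a concave objective that can be estimated with no bias (§ 4.1), and optimize it (§ 4.2).

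### 4.1 A concave surrogate

**Lemma 3** *Let $\ell\ge1$ and $d>\ell+1$ be integers. Put $t=d/(\ell+1)$ and $A=4d^4\,16^d$. There are a smooth, nondecreasing, concave function $\varphi$ and explicit rationals $\alpha_1,\dots,\alpha_{2d}$ such that, for all $\lambda\ge0$:*

(a) $|\varphi(\lambda)-(1-e^{-\lambda})|\le2^{-\ell}(1-e^{-\lambda})$;

(b) $\varphi(\lambda)=\sum_{k=1}^{2d}\alpha_k\Pr[\operatorname{Poi}(\lambda/t)\ge k]$, *and* $\sum_k|\alpha_k|\le A$;

(c) $\lambda^2|\varphi''(\lambda)|\le A(1-e^{-\lambda/t})$.

*Proof* We make $-\varphi''$ a square. Let $L_k(y)=\sum_i\binom ki(-y)^i/i!$ be the Laguerre polynomials, and let $\psi_k(y)=e^{-y/2}L_k(y)$. The $\psi_k$ are orthonormal on $[0,\infty)$. For geometrically decaying coefficients $c_k$, the recurrence $yL_k=(2k+1)L_k-(k+1)L_{k+1}-kL_{k-1}$ gives

$$\int_0^\infty y\Bigl(\sum_kc_k\psi_k(y)\Bigr)^2dy=\sum_k(k+1)(c_k-c_{k+1})^2. \tag{3}$$

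Set $\rho=(t-1)/(t+1)$. The generating function $\sum_k\rho^kL_k(y)=(1-\rho)^{-1}e^{-y\rho/(1-\rho)}$ yields

$$e^{-\xi/2}=(1-\rho)\sum_{k\ge0}\rho^k\psi_k(\xi/t).$$

Define

$$H(\xi)=(1-\rho)\sum_{k<d}(\rho^k-\rho^d)\,\psi_k(\xi/t),\qquad \varphi(\lambda)=\int_0^\infty\min(\lambda,\xi)\,H(\xi)^2\,d\xi.$$

Then $\varphi(0)=0$, $\varphi'\ge0$, $\varphi'(\infty)=0$ and $\varphi''=-H^2$.

For (a), the error $E(\xi)=e^{-\xi/2}-H(\xi)$ has coefficients $(1-\rho)\rho^{\max(k,d)}$. We have $(1-\rho)^2/(1-\rho^2)=1/t$, $1-\rho\le2/t$ and $\rho\le e^{-2/t}$. Orthonormality and (3) give

$$\int_0^\infty E^2d\xi=\int_0^\infty\xi E^2d\xi=\rho^{2d}\bigl(1+td(1-\rho)^2\bigr)\le(4\ell+5)e^{-4(\ell+1)}=:\epsilon^2.$$

By Cauchy–Schwarz, for $a\in\{0,1\}$,

$$\int_0^\infty\xi^a\,|H^2-e^{-\xi}|\,d\xi\le2\epsilon+\epsilon^2\le3\epsilon.$$

Since $1-e^{-\lambda}=\int_0^\infty\min(\lambda,\xi)e^{-\xi}d\xi$, the left side of (a) is at most $3\epsilon\min(\lambda,1)\le5\epsilon(1-e^{-\lambda})$. Finally, $5\epsilon\le2^{-\ell}$ for $\ell\ge1$.

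For (b), note that $e^{y/2}H(ty)$ is a polynomial of degree below $d$. Its coefficients in the basis $y^i/i!$ are at most $2^d$ in absolute value. Write $\pi_k(y)=e^{-y}y^k/k!$. Squaring gives

$$H(ty)^2=\sum_{k\le2d-2}\omega_k\pi_k(y),\qquad|\omega_k|\le4^d2^k\le16^d.$$

Put $\alpha_k=t^2\sum_{i\ge k-1}\omega_i$, so that $\sum_k|\alpha_k|\le A$. The function $\sum_k\alpha_k\Pr[\operatorname{Poi}(y)\ge k]$ vanishes at 0, and its derivative vanishes at infinity. Its second derivative is

$$\sum_k(\alpha_{k+2}-\alpha_{k+1})\pi_k(y)=-t^2H(ty)^2.$$

It therefore equals $\varphi(ty)$.

For (c), put $y=\lambda/t$. Then

$$\lambda^2H(\lambda)^2=t^2\sum_k(k+1)(k+2)\,\omega_k\,\pi_{k+2}(y)\le A(1-e^{-y}).\qquad\square$$

### 4.2 Proposed PilotColl algorithm

The parameters are

$$d=\Bigl\lfloor\frac{\ln q}{100}\Bigr\rfloor,\quad J=\lceil\log_2d\rceil,\quad\theta=1+\frac{400}d,\quad R=nd,\quad\eta=q^{-1/6}.$$

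Set $w_\ell=4(\ell+1)/d$ for $1\le\ell\le J$, and $w_0=1-\sum_{\ell=1}^Jw_\ell$. Since $q$ is large, $\theta\le2$, $w_0\ge0$ and $d>J+1$.

The algorithm remembers the vector $u$ of times up to which it has read the streams. The operation Read($y$) extends $u$ to the coordinatewise maximum of $u$ and $y$, and issues the corresponding queries. The algorithm also keeps a plan $x$ and a small *baseline* $b$, given by $b_i=\beta/C_i$. It finds the scale $\beta$ by doubling.

Phase $\ell$ uses $t$, $\varphi$ and $\alpha$ from Lemma 3. Define

$$\tilde f_j(y)=\sum_{s\in G_j}\varphi(\lambda_s(y)),\qquad\hat f_j(y)=\sum_{k=1}^{2d}\alpha_kZ_{j,k}(y/t).$$

The function $\tilde f_j$ is nondecreasing and concave. By Lemma 3(b), $\hat f_j(y)$ is an unbiased estimate of $\tilde f_j(y)$, and it is available once $y/t$ has been read.

Let $z=x+b$, and let $\mathbf 1_i$ be the $i$th unit vector. The algorithm forms the linear model

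$$M_j(v)=\hat f_j(z)+\sum_i\frac{\hat f_j(z)-\hat f_j(z-\eta b_i\mathbf 1_i)}{\eta b_i}\,(v_i-x_i)$$

and solves the linear program

$$\min\bigl\{C\cdot v:\ v\ge0,\ M_j(v)\ge(\theta-3\cdot2^{-\ell})Q_j\text{ for all open }j\bigr\}. \tag{4}$$

**Algorithm 1** PilotColl

```
Require: costs C, counts Q.     Ensure: collected set O.
 1: x ← 0;  β ← min_i C_i
 2: for ℓ = 1 to J do
 3:     t ← d/(ℓ+1)
 4:     repeat q times
 5:         Read(b + x/t);  if no group is open, return O
 6:         solve (4)
 7:         if (4) is infeasible or its value exceeds Rβ then
 8:             β ← 2β;  go to line 5
 9:         x ← (1 − 1/q)x + v/q, where v is the solution of (4)
10:     x^ℓ ← x
11: Read(b + w_0 x^J + Σ_{ℓ=1..J} w_ℓ x^ℓ)
12: while some group is open do  β ← 2β;  Read(b)
13: return O
```

The algorithm solves $qJ$ linear programs, plus at most one for each doubling. Line 9 is a Frank–Wolfe step [10]. Choosing one direction for several objectives by linear programming follows the multi-objective continuous greedy method [11].

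The final plan in line 11 contains every pilot. The pilot of phase $\ell$ takes a share $O(\ell/d)$ of it, and follows a plan whose relative shortfall is $O(2^{-\ell})$. These losses sum to $O(1/d)$, with no factor of $n$.

### 4.3 Analysis of PilotColl

**Theorem 2** *There is an absolute constant $K$ such that, on every instance satisfying (1), the blind policy PilotColl has expected cost at most*

$$F\bigl(\lceil(1+K/\ln q)\,Q\rceil\bigr).$$

We prove the bound $F(Q^+)$, where $Q^+=\lceil(1+500/d)Q\rceil$, and we may assume that it is finite. By Theorem 1, $V^*=V(\theta Q)$ is then finite. Let $x^*$ be a plan attaining it.

Lemma 4 shows that one step makes progress, and Lemma 5 adds up the steps. Lemma 6 bounds the expected cost. Call a vector $v$ *accepted* if it is used in line 9.

**Lemma 4** *Assume the clean event. Consider line 6 in phase $\ell$, and put $\Delta=2^{-\ell}$.*

(a) *If $V^*\le R\beta$, then $x^*$ is feasible for (4).*

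(b) *If $v$ is accepted and $z'=z+(v-x)/q$, then every open group satisfies*

$$\tilde f_j(z')\ge(1-1/q)\tilde f_j(z)+(\theta-5\Delta)Q_j/q.$$

*Proof* Let $j$ be open. Since $z/t$ has been read, (2) gives $f_j(z/t)\le2Q_j$. The clean event and Lemma 3(b) then give

$$|\hat f_j(y)-\tilde f_j(y)|\le AQ_j^{2/3}\le A\eta^2Q_j\qquad(0\le y\le z). \tag{5}$$

Next, let $\zeta$ satisfy $|\zeta_i|\le\epsilon z_i$ for all $i$, where $\epsilon\le1/2$. Adding $\zeta$ to $z$ changes each $\lambda=\lambda_s(z)$ by at most $\epsilon\lambda$. The Taylor remainder of $\varphi$ is at most $\frac12\epsilon^2\lambda^2|\varphi''(\xi)|$ for some $\xi\in[\lambda/2,3\lambda/2]$. By Lemma 3(c), this is at most $3A\epsilon^2(1-e^{-\lambda/t})$. Summing over $G_j$ gives

$$|\tilde f_j(z+\zeta)-\tilde f_j(z)-\nabla\tilde f_j(z)\cdot\zeta|\le6A\epsilon^2Q_j. \tag{6}$$

By (5) and (6), the $i$th slope of $M_j$ differs from $\partial_i\tilde f_j(z)$ by at most $8A\eta Q_j/b_i$.

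Let $T_j(v)=\tilde f_j(z)+\nabla\tilde f_j(z)\cdot(v-x)$. We always have $C\cdot x\le R\beta$. If also $C\cdot v\le R\beta$, then $\sum_i|v_i-x_i|/b_i\le2R$, and so

$$|M_j(v)-T_j(v)|\le17RA\eta\,Q_j\le\Delta Q_j. \tag{7}$$

The last inequality uses $RA\eta\le4d^5q^{0.1+0.03-1/6}$ and $\Delta\ge1/(2d)$.

By concavity, monotonicity and Lemma 3(a),

$$T_j(x^*)\ge\tilde f_j(x^*+b)\ge(1-\Delta)\theta Q_j\ge(\theta-2\Delta)Q_j.$$

Together with (7), this proves (a).

For an accepted $v$, (7) gives $T_j(v)\ge(\theta-4\Delta)Q_j$. Apply (6) with $\zeta=(v-x)/q$ and $\epsilon=R/q$. The remainder is at most $6AR^2Q_j/q^2\le\Delta Q_j/q$, which proves (b). □

**Lemma 5** *On the clean event, the algorithm meets all counts without entering the loop in line 12.*

*Proof* Let $j$ be open just before line 11, and hence open in all phases. We claim that at the end of phase $\ell$,

$$f_j(x^\ell+b)\ge(\theta-27\cdot2^{-\ell})Q_j. \tag{8}$$

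This is trivial for $\ell=0$ with $x^0=0$. Doubling $\beta$ can only increase $f_j(x+b)$ and $\tilde f_j(x+b)$.

Put $\Delta=2^{-\ell}$. By induction and Lemma 3(a), phase $\ell$ starts with $\tilde f_j(z)\ge(\theta-54\Delta-2\Delta)Q_j$. Apply Lemma 4(b) $q$ times and use $(1-1/q)^q\le1/e$. The phase ends with

$$\tilde f_j(z)\ge(\theta-54\Delta/e-5\Delta)Q_j.$$

Since $f_j\ge(1-\Delta)\tilde f_j\ge0$ and $\theta\le2$, passing back to $f_j$ lowers this bound by at most $2\Delta Q_j$. As $54/e+7<27$, (8) follows.

The plan $y$ in line 11 is a convex combination of the plans $x^\ell+b$. By concavity,

$$\frac{f_j(y)}{Q_j}\ge\theta-27\cdot2^{-J}-\frac{108}d\sum_{\ell\ge1}(\ell+1)2^{-\ell}\ge\theta-\frac{351}d\ge1+\frac1d.$$

By (2), reading $y$ closes group $j$. □

**Lemma 6** *The expected cost of PilotColl is at most $(1+2/d)V^*+F(Q)/q$.*

*Proof* Given the past, each Read issues a Poisson number of queries to source $i$, with mean equal to the increase in $u_i$. The expected cost is therefore $\mathbb E[C\cdot u]$ for the final $u$.

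Line 9 retains a fraction $1-1/q$ of each coordinate, and $(1-1/q)^q\ge1/4$. Thus every $x$ occurring in phase $\ell$ satisfies $x/t\le4x^\ell/t=w_\ell x^\ell$. If the algorithm returns during a phase, the same holds with the last $x$ in place of $x^\ell$. Each $x^\ell$ is a convex combination of 0 and accepted vectors, and the weights $w_0,\dots,w_J$ sum to 1. Hence, on every run,

$$C\cdot u\le n\beta+\max_{v\text{ accepted}}C\cdot v, \tag{9}$$

where $\beta$ has its final value and an empty maximum is 0.

Suppose the clean event holds. By Lemma 4(a), every accepted $v$ costs at most $V^*$, and line 8 is reached only when $R\beta<V^*$. Initially $\beta\le V^*/q$, since $\|x^*\|_1\ge q$. By Lemma 5, the final $\beta$ is therefore at most $2V^*/R$. Now (9) gives $C\cdot u\le(1+2/d)V^*$.

In general, (9) gives $C\cdot u\le(n+R)\beta\le q\beta$. Let $\beta^\circ$ be the least scale at which the baseline alone meets the counts. The algorithm doubles only scales below $\beta^\circ$, so $\beta\le\max\{F(Q),2\beta^\circ\}$.

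Run an optimal informed policy on the same streams, and define $X$ as in Lemma 2. The baseline of scale $C\cdot X$ dominates $X$, so $\mathbb E\beta^\circ\le F(Q)$. Markov's inequality and the independence of disjoint stream segments give $\Pr[\beta^\circ>2kF(Q)]\le2^{-k}$. Thus $\mathbb E\beta^2=O(F(Q)^2)$. By Cauchy–Schwarz and Lemma 1, runs outside the clean event contribute at most

$$O\bigl(q\,e^{-q^{1/4}/2}\bigr)F(Q)\le F(Q)/q.\qquad\square$$

*Proof of Theorem 2* We have $\theta(1+3/d)\le1+406/d$. Applying Theorem 1 to $Q^+$ gives

$$F(Q^+)\ge V\bigl((1+406/d)Q\bigr)\ge(1+3/d)V^*.$$

By Lemma 6, the expected cost is at most $\bigl(\frac{d+2}{d+3}+\frac1q\bigr)F(Q^+)\le F(Q^+)$. □

**Corollary 1** *For fixed $\kappa>0$ and large $q$, PilotColl has expected cost at most*

$$F(Q)+O_\kappa\!\left(\frac{F(\lceil(1+\kappa)Q\rceil)}{\ln q}\right).$$

*Proof* Put $\delta=2q^{-1/3}$. The number $1+406/d$ is a convex combination of $1-\delta$ and $(1-\delta)(1+\kappa)$, with weight $O_\kappa(1/d)$ on the latter. Apply Lemma 6, the convexity of $V$, and Theorem 1. □

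## 5 Lower bound

In this section, we show that the rate in Theorem 2 cannot be improved. There is one group, so $Q$ is a number.

**Theorem 3** *There are absolute constants $c,K'>0$ with the following property. For every large $Q$, every $n\ge K'\ln^2Q$ and every blind policy, there is an instance with one group and $n$ uniform unit-cost sources on which $F(Q)=\Theta(Q)$ and the policy has expected cost at least*

$$F\bigl(\lceil(1+c/\ln Q)\,Q\rceil\bigr)+\frac{cQ}{\ln Q}.$$

*If sources need not be uniform, the same holds for every $n\ge2$.*

We build two random instances, called *worlds*, each with two types of sources. In each world, every query to the wrong type wastes a constant amount (Lemma 7). The worlds disagree about which type is wrong, and they cannot be distinguished within order $Q/\ln Q$ queries (Lemma 8).

### 5.1 Hard instances

We reuse some symbols. Put $d=\lceil2\ln Q\rceil$. For $-d\le i\le d$, let

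$$a_i=25+24i^2,\qquad W_i=\frac{\binom{2d}{d+i}}{\binom{2d}d\,(1+i^2)},\qquad S=\sum_i(-1)^iW_i.$$

These weights are a variant of Špalek's dual polynomial for OR [13]. They decrease in $|i|$, and $W_i\to1/(1+i^2)$ for fixed $i$ as $d\to\infty$. The alternating series bounds therefore give $1/6\le S\le1/2$ for large $d$.

Writing $\delta_a$ for a unit mass at $a$, define the measures

$$\sigma=S\delta_1+\sum_{i\text{ odd}}W_i\delta_{a_i},\qquad\sigma'=\sum_{i\text{ even}}W_i\delta_{a_i}.$$

If $P$ is a polynomial of degree at most $d$, then $(P(a_i)-P(1))/(1+i^2)$ is a polynomial in $i$ of degree below $2d$. Its finite difference of order $2d$ vanishes, which says that

$$\int P\,d\sigma=\int P\,d\sigma'. \tag{10}$$

In particular, the two measures have the same total mass $\mu$, and $1\le\mu\le2$.

Let $k=2a_d=\Theta(d^2)$. There are $k$ sources of type 1 and $k$ of type 2. In world 1, each of $N$ tuples is generated independently as follows.

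- With probability $\sigma(\{a\})/a$, it has weight $a$ and favors type 1.
- With probability $\sigma'(\{a\})/a$, it has weight $a$ and favors type 2.
- Otherwise, it belongs to no source.

The first two cases have total probability at most $1/2+4/25$. A tuple of weight $a$ joins each source of its favored type with probability $2a/k$, and each other source with probability $a/k$, independently. Thus each source contains a given tuple with probability $3\mu/k$.

World 2 exchanges the two types. In world $\tau$, type $\tau$ is *right* and the other type is *wrong*.

Let $h_s$ be the number of right sources that contain $s$, and put $\gamma=1-\mathbb E(3/4)^{h_s}$. Tuples of weight 1 show that $\gamma\ge(1-e^{-1/2})/6$. We set

$$N=\lceil Q/\gamma\rceil,\qquad T=3\mu N\ln(4/3).$$

Both are $\Theta(Q)$. The *reference plan* has $x_i^*=|D_i|\ln(4/3)$ on right sources and $x_i^*=0$ on wrong ones. It satisfies

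$$f(x^*)=\sum_s\bigl(1-(3/4)^{h_s}\bigr),\qquad\partial_if(x^*)=\frac1{|D_i|}\sum_{s\in D_i}(3/4)^{h_s}.$$

Call an instance *typical* if all of these sums, all sizes $|D_i|$, and the number of tuples with $h_s=1$ are within $N^{0.6}$ of their means. By Hoeffding's inequality, the instance is typical with probability $1-o(1)$ in each world.

### 5.2 Analysis of the hard instances

**Lemma 7** *There is an absolute constant $\varepsilon_0>0$ such that the following hold on every typical instance.*

(a) *For $0\le\varepsilon\le\varepsilon_0$, we have $F(\lceil(1+\varepsilon)Q\rceil)\le T+O(\varepsilon Q+Q^{2/3})$.*

(b) *A policy that makes $Y$ wrong queries in expectation has expected cost at least*

$$\min\{2T,\ T+Y/200-O(Q^{2/3})\}.$$

*Proof* Typicality gives $f(x^*)=Q+O(Q^{2/3})$ and $\|x^*\|_1=T+O(Q^{2/3})$.

We have $\Pr[h_s=1]\ge2S(1-2/k)^{k-1}\ge1/24$, so at least $N/30$ tuples have $h_s=1$. For $0\le\zeta\le1$, replacing $x^*$ by $(1+\zeta)x^*$ increases the coverage probability of each such tuple by at least $3\zeta/16$. Take $\zeta$ to be a large constant times $\varepsilon+Q^{-1/3}$ and apply Theorem 1. This proves (a).

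For (b), define

$$g_i=\frac{k}{3\mu}\,\mathbb E\bigl[\mathbf 1\{s\in D_i\}(3/4)^{h_s}\bigr].$$

This takes one value $g\le1$ on right sources and another value $g'\ge0$ on wrong sources. Typicality gives $\partial_if(x^*)=g_i+O(Q^{-1/3})$.

Consider a tuple that joins right sources with probability $p$ and wrong sources with probability $p'$. Its contribution to $(3\mu/k)(g-g')$ is

$$\tfrac34p(1-p/4)^{k-1}-p'(1-p/4)^k\ \ge\ \bigl(\tfrac34p-p'\bigr)(1-p/4)^k.$$

If the tuple favors the right type, this is nonnegative, and it is at least $1/(4k)$ when $a=1$. If it favors the wrong type, then $a\ge25$ and the contribution is at least $-(2a/k)e^{-6}$. Averaging gives

$$g-g'\ge\frac{S/4-2\mu e^{-6}}{3\mu}\ge\frac1{200}.$$

Let $x$ be the policy's vector of expected query counts, and assume $\|x\|_1\le2T$. The tangent to $f$ at $x^*$ gives

$$f(x)\le f(x^*)+g\,(\|x\|_1-T)-Y/200+O(Q^{2/3}). \tag{11}$$

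By Lemma 2, $f(x)\ge Q-2Q^{2/3}$. Since $1/200\le g\le1$, (b) follows. □

**Lemma 8** *For every blind policy, some typical instance makes it issue $\Omega(Q/\ln Q)$ wrong queries in expectation.*

*Proof* Consider $r_1$ sources of type 1 and $r_2$ of type 2, where $1\le r=r_1+r_2\le d$. In world 1, a tuple lies in all of them with probability

$$k^{-r}\Bigl(2^{r_1}\int a^{r-1}d\sigma+2^{r_2}\int a^{r-1}d\sigma'\Bigr).$$

By (10), this probability is the same in world 2. By inclusion–exclusion, any $d$ membership bits of a tuple have the same joint law in both worlds.

Answer queries by rejection sampling. To query $D_i$, propose uniformly random tuples until one belongs to $D_i$. Let $M=\lfloor Nd/10\rfloor$ and $M'=\lfloor M/k\rfloor=\Theta(Q/\ln Q)$. Stop the experiment after $M$ proposals or $M'$ answered queries, whichever comes first.

The sequence of proposals can be drawn in advance, independently of the instance. The probability that it contains some tuple more than $d$ times is at most

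$$N\binom Md N^{-d}\le N(e/10)^d=o(1).$$

Fix a sequence with no such tuple, and fix the policy's coins. A transcript of the experiment then specifies at most $d$ membership bits of each tuple. Its probability is the product, over tuples, of the probabilities of these bit patterns, and so it is equal in the two worlds. Hence the two laws of the experiment have total variation distance $o(1)$.

Let $Y_1,Y_2$ count the answered queries of each type. On a typical instance, each proposal succeeds with conditional probability at least $2/k$. Also, the policy cannot finish within $M'<Q$ queries. Thus $Y_1+Y_2=M'$ with probability $1-o(1)$. Writing $\mathbb E_\tau$ for expectation in world $\tau$, we obtain

$$\mathbb E_1Y_2+\mathbb E_2Y_1\ge\mathbb E_1[Y_1+Y_2]-o(M')=(1-o(1))M'.$$

In one world, the expected number of wrong queries in the experiment is therefore at least $(1/2-o(1))M'$. Atypical instances contribute $o(M')$. So some typical instance has at least $M'/3$ wrong queries in expectation. □

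*Proof of Theorem 3* By Lemmas 7(b) and 8, the policy costs $T+\Omega(Q/\ln Q)$ on some typical instance. Compare this with Lemma 7(a) for $\varepsilon=c/\ln Q$ and small $c$. Also, $Q\le F(Q)=O(Q)$. The construction has $2k=O(\ln^2Q)$ sources, and adding copies of sources changes nothing.

For two nonuniform sources, merge each type into one source that queries a uniformly random member of that type. A blind policy for the merged instance is also a blind policy for the original, so its cost bound persists. The merged plan with $k\max_ix_i^*=T+O(Q^{2/3})$ expected queries to the right type dominates $x^*$. Hence Lemma 7(a) persists too. □

By Lemma 7(a), these instances have $F(\lceil(1+\varepsilon_0)Q\rceil)=O(Q)$. The rate in Corollary 1 is therefore tight as well.

## 6 Related work

**Distribution Tailoring and Source Selection** The DT problem and its coupon-collector and bandit algorithms are due to [1, 2]. Salloum et al. [16] order overlapping sources for query answering using estimated overlap statistics. Harding et al. [17] study costly, biased sources when the goal is statistical accuracy.

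**Bandits for Discovery** The closest result is that of Bubeck et al. [3]. Their Good-UCB algorithm competes with the informed optimum when no useful item is shared by two sources. It learns to follow the greedy rule, which Example 1 shows is insufficient under overlap. Battiston et al. [18] and Dumitrascu et al. [19] propose bandit methods for species discovery across populations, the latter using Good–Toulmin extrapolation. To our knowledge, no earlier policy has a vanishing worst-case relative loss under arbitrary overlap. Bandits with knapsacks can admit logarithmic regret [20], but there an arm's outcome does not depend on earlier pulls.

**Estimating the Unseen** Linear extrapolation from frequency counts goes back to Good and Toulmin [5]. Its logarithmic range was established by Orlitsky et al. [6] and by Valiant and Valiant [7]. Raghunathan et al. [8] treat several populations and use the estimates to allocate a further sampling budget. Laguerre polynomials also appear in the extrapolation bounds of Jana et al. [9]. Our estimator belongs to this line of work. Lemma 3 adds that its expectation is concave, which lets us optimize it while paying for only one pilot per phase.

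**Moment Matching** Linial and Nisan [12] showed how poorly low-order intersections can determine the size of a union. Moment matching is the standard route to lower bounds for counting distinct elements [14, 15]. Section 5 uses these ideas to make two indistinguishable worlds require different first queries.

## 7 Extensions

**Fixed Budget** Suppose that costs are 1, there is one group, and the aim is to collect as many of its tuples as possible in $T$ queries. This is the optimal discovery problem of [3]. Regret is the loss in expected yield relative to the best informed policy.

**Theorem 4** *For $2\le n\le T^{1/10}$ arbitrary sources, the minimax regret is $\Theta(T/\ln T)$.*

*Proof* Use Definition 2 with $q=Q_1=T$. For any policy with $T$ queries, define $X$ and $x=\mathbb EX$ as in Lemma 2. On the clean event, $Z_{1,1}(X)\le f(X)+T^{2/3}$; this is trivial when $f(X)>2T$. By Jensen's inequality,

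$$\text{expected yield}\le f(x)+T^{2/3}+1. \tag{12}$$

For the upper bound, redefine $\theta\le1$ by $\theta T=\max_{\|x\|_1\le T}f(x)$, and let $x^*$ be a maximizer. Run PilotColl with $\beta=T/R$ fixed, omitting the stopping test and lines 7, 8 and 12. Replace (4) by maximizing $M_1(v)$ over plans with $\|v\|_1\le T$. This policy does not need to know $\theta$.

By (9), every plan read has size at most $(1+1/d)T\le2T$, so (5)–(7) hold on the clean event. Each chosen $v$ satisfies $M_1(v)\ge M_1(x^*)\ge(\theta-3\cdot2^{-\ell})T$. The proofs of Lemmas 4(b) and 5 then give a final plan $y$ with $f(y)\ge(\theta-351/d)T$. On the clean event, its yield is at least $f(y)-T^{2/3}$.

The total number of queries is stochastically dominated by $\operatorname{Poi}((1+1/d)T)$. Halting at query $T$ therefore loses $O(T/d)$ tuples in expectation. By (12), the regret is $O(T/\ln T)$.

For the lower bound, use the two-source instances of § 5 with $d=\lceil2\ln T\rceil$ and $N=\lceil T/(3\mu\ln(4/3))\rceil$. By Lemma 8, (11) and (12), a blind policy has expected yield at most $f(x^*)-\Omega(T/\ln T)$ on some typical instance, where $x^*$ is now the reference plan. The merged reference plan, cut off at $T$ queries, yields at least $f(x^*)-O(T^{2/3})$. □

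**Count Requirements on Several Attributes** No proof uses disjointness of the groups. Theorem 2 therefore covers simultaneous requirements on, say, gender and race, which is another extension raised in [1].

**The Number of Sources** Some bound on $n$ is necessary, since for $n\gg q$ merely locating a useful source can dominate the cost. We have not determined how far the exponent $1/10$ in (1) can be raised. The exact rate for a constant number of uniform sources also remains open.

## 8 Conclusions

We determined the price of collecting group counts from unknown, overlapping sources. A blind collector can match an informed one that must collect a $\Theta(1/\log q)$ fraction more, and no smaller order suffices. Overlap thus leaves asymptotically optimal collection possible, but rules out the polynomial rates available for disjoint sources. The optimal rate is attained by choosing sources according to their extrapolated value at the end of the collection.
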